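\documentclass[pra,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb}
\usepackage{theorem}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}
\newenvironment{proof}{\begin{trivlist}\item[\hskip\labelsep{\it Proof:}]}{\hfill$\Box$\end{trivlist}}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\re}{Re}
\def\hil{\mathcal H}
\def\kil{\mathcal K}
\def\bR{\mathbb R}
\def\bT{\mathbb T}
\def\ep{\varepsilon}
\def\la{\langle}
\def\ra{\rangle}
\newcommand{\pr}[1]{|#1\rangle\langle #1|}

\begin{document}

\title{Modular flow and the weak limit of the quantum Neyman--Pearson tests\\
under a mismatched source}
\author{Claude}
\date{Autonomous unpublished manuscript}

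\begin{abstract}
Let $\rho$ and $\sigma$ be invertible density operators on a finite-dimensional Hilbert space. We determine the asymptotic acceptance probability of the Neyman--Pearson tests $\{\rho^{\otimes n}-e^{na}\sigma^{\otimes n}>0\}$ when the true state is $\tau^{\otimes n}$ for an arbitrary $\tau$, or more generally an ergodic state with one-site marginal $\tau$. As a function of the threshold $a$, it converges weakly (that is, after averaging $a$ against any probability density) to the tail of a probability measure $\mu_\tau$, for which we give a single-copy variational formula. The mean of $\mu_\tau$ is the classical value $\Tr\tau(\log\rho-\log\sigma)$, but $\mu_\tau$ is not a point mass if $\Tr\tau[\log\rho,\log\sigma]\ne0$. Up to an explicit dimension-independent error, which is small for nearby $\rho$ and $\sigma$, it is the distribution of $\Tr\tau\rho^{-is}\log(\rho^{1/2}\sigma^{-1}\rho^{1/2})\rho^{is}$ at a random modular time $s$ with density $\pi/(2\cosh^2\pi s)$. This gives closed formulas in the limits of close hypotheses and of high temperature. In the latter limit, if the expectation of the commutator of the two Hamiltonians is nonzero, the acceptance probability becomes a Fermi--Dirac function of the rescaled threshold.

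We also compute the variance of $\mu_\tau$ averaged over pure $\tau$, which yields an operational proof of the exponential metric increasing inequality.
\end{abstract}

\maketitle

\section{Introduction}

The likelihood ratio test decides between two strictly positive probability distributions $p$ and $q$ on a finite set by accepting $p$ when $p^{\otimes n}(x)>e^{na}q^{\otimes n}(x)$, where $x$ is a sample of size $n$ and $a$ is a threshold. Its behaviour is easy to describe even if neither hypothesis is true. When the sample is drawn from a third distribution $w$, the law of large numbers shows that the acceptance probability tends to a step function of $a$, with the step at $\sum_x w(x)\log(p(x)/q(x))$. In the language of \cite{Han}, the information spectrum is a point mass for every $w$.

For density operators $\rho$ and $\sigma$, the optimal tests \cite{Helstrom,Holevo} are the spectral projections
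\begin{equation}\label{NP}
S_n(a):=\{\rho^{\otimes n}-e^{na}\sigma^{\otimes n}>0\},
\end{equation}
and their expectation values serve as the tail probabilities of the quantum information spectrum \cite{NH}. Under the two hypotheses their asymptotics is well understood. By the quantum Stein's lemma and its strong converse \cite{HP,ON}, $\Tr\rho^{\otimes n}S_n(a)$ tends to a step at the relative entropy $D(\rho\|\sigma)$, and $\Tr\sigma^{\otimes n}S_n(a)$ to a step at $-D(\sigma\|\rho)$. The rates of convergence are governed by the Petz-type R\'enyi divergences between the two steps \cite{Hayashi,Nagaoka,HMO}, and, as Mosonyi and Ogawa showed \cite{MO}, by the sandwiched R\'enyi divergences outside them.

These results rest on the optimality of $S_n(a)$, which involves only its expectation values in $\rho^{\otimes n}$ and $\sigma^{\otimes n}$. They leave open what the test does to other states. The natural guess is that $\Tr\tau^{\otimes n}S_n(a)$ tends to a step at $\Tr\tau(\log\rho-\log\sigma)$. This is correct for $\tau=\rho$, for $\tau=\sigma$, and whenever $\rho$ and $\sigma$ commute. It is also what one expects from the fact that $\frac1n\log\rho^{\otimes n}$ and $\frac1n\log\sigma^{\otimes n}$ commute asymptotically.

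In this paper we find the limit for every $\tau$ and in every finite dimension, assuming that $\rho$ and $\sigma$ are invertible. We show (in Theorem \ref{thm:limit}) that there is a probability measure $\mu_\tau$ on $\bR$ such that
\begin{equation}\label{intro limit}
\lim_{n\to\infty}\int\varphi(a)\Tr\tau^{\otimes n}S_n(a)\,da=\int\varphi(a)\,\mu_\tau\big((a,\infty)\big)\,da,\qquad\varphi\in L^1(\bR),
\end{equation}
and we give a single-copy variational formula for it. The same limit holds for every ergodic source with one-site marginal $\tau$. The guess above identifies the mean of $\mu_\tau$ correctly. However, $\mu_\tau$ is not a point mass if $\Tr\tau[\log\rho,\log\sigma]\ne0$ (Theorem \ref{thm:support}), and for non-commuting $\rho$ and $\sigma$ this is the case for all $\tau$ outside a hyperplane. The limit \eqref{intro limit} is a weak one: we do not prove convergence at an individual threshold.

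The spread of $\mu_\tau$ comes from the modular flow. Let $s$ be a random variable with density
\begin{equation}\label{beta}
\beta(s):=\frac{\pi}{2\cosh^2\pi s},\qquad s\in\bR.
\end{equation}
We prove (in Theorem \ref{thm:modular}) that $\mu_\tau$ is the distribution of
\begin{equation}\label{intro Y}
\Tr\tau\,\rho^{-is}\log\big(\rho^{1/2}\sigma^{-1}\rho^{1/2}\big)\rho^{is},
\end{equation}
up to a dimension-independent error that is at most quadratic in the distance of $\rho$ and $\sigma$. For close hypotheses this identifies the law to leading order, and its fluctuations are in general as large as its mean (Corollary \ref{cor:local}). For the Gibbs states of Hamiltonians $-H$ and $-K$ at inverse temperature $\ep$, with $J:=i\Tr\tau[H,K]\ne0$, it gives
\begin{equation}\label{intro FD}
\lim_{\ep\searrow0}\mu_\tau\big((\bar a+\ep^2y,\infty)\big)=\frac{1}{1+e^{2\pi y/|J|}},
\end{equation}
where $\bar a$ is the mean of $\mu_\tau$ (Corollary \ref{cor:FD}). Finally, for an arbitrary invertible pair we compute the variance of $\mu_\tau$ averaged over pure states (Theorem \ref{thm:sum}). It is a constant multiple of the gap in the exponential metric increasing inequality \cite{Bhatia}.

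The proof starts from the operator layer cake formula of Cheng, Liu and Hirche \cite{CL,LHC}, which is closely related to Frenkel's formula \cite{Frenkel}. It reduces the problem to the asymptotics of $\frac1n\log(\rho^{\otimes n}+e^{na}\sigma^{\otimes n})$. Such operators occur in composite hypothesis testing. Berta, Brand\~ao and Hirche \cite{BBH} showed that the regularization in the composite Stein exponent cannot be dropped in general. Bounds in terms of operator geometric means were developed in \cite{MSW,FMVW}, and Beigi, Rubboli and Tomamichel \cite{BRT} gave a criterion for additivity that involves the modular flow. The density \eqref{beta} is familiar from multivariate trace inequalities \cite{SBT}. We determine the asymptotics by combining Poletsky's theorem on polynomial hulls \cite{Poletsky} with the prediction error operators of \cite{WM,HL}, which also underlie the complex interpolation of families of Hilbert spaces \cite{CCRSW}. Closest in spirit to this step is the work of Finski \cite{Finski}, who describes logarithms of Toeplitz operators by plurisubharmonic envelopes. We have not found the limit \eqref{intro limit} for a general $\tau$ in the literature.

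\section{Preliminaries}

All Hilbert spaces $\hil,\kil$ are finite-dimensional, and inner products are linear in the second argument. For a self-adjoint $X$, we write $\{X>0\}$ for its spectral projection onto $(0,\infty)$, and $\{X>Y\}:=\{X-Y>0\}$. For positive definite $\rho,\sigma$, let $D_{\max}(\rho\|\sigma):=\min\{\gamma:\rho\le e^\gamma\sigma\}$, and
\[
\rho_n:=\rho^{\otimes n},\qquad\sigma_n:=\sigma^{\otimes n},\qquad C_n(a):=\rho_n+e^{na}\sigma_n .
\]

The following is \cite[Proposition 4.1]{LHC}.

\begin{lemma}[layer cake formula]\label{lem:cake}
For positive definite $A$ and $B$,
\[
\log A-\log B=\int_1^\infty\big(\{A>\gamma B\}-\{B>\gamma A\}\big)\frac{d\gamma}{\gamma}.
\]
\end{lemma}

Let $dx$ be the invariant probability measure on the unit sphere of $\kil$. The projection onto the symmetric subspace $\Sym^n\kil$ is
\begin{equation}\label{sym}
\Pi_n=d_n\int\pr{x}^{\otimes n}dx,\qquad d_n:=\dim\Sym^n\kil\le(n+1)^{\dim\kil}.
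\end{equation}
A unit vector $\Psi\in\Sym^n\kil$ defines a probability measure $d\nu_\Psi(x):=d_n|\la x^{\otimes n}|\Psi\ra|^2dx$. If $\Psi^{(2)}$ denotes the two-site marginal of $\Psi$, then the finite de Finetti theorem \cite{CKMR,Chiribella} says that
\begin{equation}\label{deF}
\int\pr{x}^{\otimes2}d\nu_\Psi(x)=\Psi^{(2)}+O(1/n),
\end{equation}
uniformly in $\Psi$. Indeed, the left-hand side is $(d_n/d_{n+2})\Tr_{1,\dots,n}(\pr{\Psi}\otimes I)\Pi_{n+2}$. All but a fraction $O(1/n)$ of the permutations averaged in $\Pi_{n+2}$ move the last two factors among the first $n$, and each of these contributes $\Psi^{(2)}$.

Let $\bT$ be the unit circle and $m$ its normalized Lebesgue measure. The polynomial hull $\widehat{\mathcal E}$ of a compact set $\mathcal E\subset\kil$ consists of the points $y$ such that $|P(y)|\le\sup_{\mathcal E}|P|$ for every holomorphic polynomial $P$. We use one direction of Poletsky's theorem \cite{Poletsky}; see also \cite{LS}.

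\begin{lemma}[Poletsky]\label{lem:Poletsky}
Let $\Omega\subset\kil$ be an open ball containing the compact set $\mathcal E$, and let $y\in\widehat{\mathcal E}$. For every neighbourhood $\mathcal O$ of $\mathcal E$ and every $\delta>0$, there is a map $\xi$ from the closed unit disc to $\Omega$, continuous and holomorphic in the interior, such that $\xi(0)=y$ and $m(\{z\in\bT:\xi(z)\notin\mathcal O\})<\delta$.
\end{lemma}

We identify functions in the Hardy space $H^2(\hil)$ with their boundary values in $L^2(\bT,\hil)$. The projections of $L^2(\bT,\hil)$ onto the strictly positive and the strictly negative frequencies are denoted by $P_+$ and $P_-$. For a measurable $U\subseteq\bT$, let
\[
\chi_U(z):=\int_U\frac{w+z}{w-z}\,dm(w),\qquad|z|<1 .
\]
Then $0\le\re\chi_U\le1$ and $\chi_U(0)=m(U)$. The boundary values are $\chi_U=1_U+2is_U$ with a real function $s_U$. In particular, for a positive definite $B$, the function $B^{\chi_U/2}$ and its inverse are bounded and holomorphic. The next lemma is a form of a theorem of Stein and Weiss \cite{SW}.

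\begin{lemma}\label{lem:SW}
Let $u:=m(U)\in(0,1)$. The images under $s_U$ of the restrictions of $m$ to $U$ and to $\bT\setminus U$ have the densities
\begin{equation}\label{densities}
\frac{\sin\pi u}{\cosh2\pi s+\cos\pi u}\qquad\text{and}\qquad\frac{\sin\pi u}{\cosh2\pi s-\cos\pi u},
\end{equation}
respectively. Hence, for every continuous function $g$ of polynomial growth, $\frac1u\int_Ug(s_U)\,dm$ depends only on $u$, and tends to $\int g(s)\beta(s)\,ds$ as $u\searrow0$.
\end{lemma}
\begin{proof}
Let $\phi$ be bounded and continuous on the closed strip $0\le\re w\le1$, and harmonic inside it. Then $\phi\circ\chi_U$ is bounded and harmonic, so $\int\phi\circ\chi_U\,dm=\phi(u)$. Thus the distribution of $\chi_U$ is the harmonic measure of the strip at $u$, which is \eqref{densities} in the parametrizations $w=1+2is$ and $w=2is$. For $u\le1/2$, the first density divided by $u$ is at most $\pi/\cosh2\pi s$, and it tends to $\beta(s)$.
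\end{proof}

Note that $\beta$ is the logistic density with distribution function $1/(1+e^{-2\pi s})$ and variance $1/12$.

\section{The logarithm of a sum of tensor powers}

In this section $\rho$ and $\sigma$ are positive definite operators, not necessarily of unit trace. We show that $\frac1n\log C_n(a)$ obeys a law of large numbers, and we identify its limit.

By a \emph{weight} we mean a measurable function $V$ from $\bT$ to the positive definite operators on $\hil$, such that $V$ and $V^{-1}$ are bounded. Its \emph{prediction error operator} $\Gamma(V)$ \cite{WM,HL} is defined by
\begin{equation}\label{Gamma}
\la x|\Gamma(V)|x\ra:=\min\Big\{\int\la\xi|V|\xi\ra\,dm:\ \xi\in H^2(\hil),\ \xi(0)=x\Big\}.
\end{equation}
Let $T:=P_+VP_+$, considered on the range of $P_+$. Writing $\xi=x+\zeta$ with $\zeta=P_+\zeta$ and completing the square, we get
\begin{equation}\label{Schur}
\la x|\Gamma(V)|x\ra=\int\la x|V|x\ra\,dm-\la P_+Vx|T^{-1}|P_+Vx\ra .
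\end{equation}
So \eqref{Gamma} is indeed a quadratic form in $x$. The following properties are standard.

\begin{lemma}\label{lem:Gamma}
Let $V$ be a weight.
\begin{enumerate}
\item[(i)] $\Gamma$ is monotone, $\Gamma(I)=I$, $\Gamma(V_1\oplus V_2)=\Gamma(V_1)\oplus\Gamma(V_2)$, and $\Gamma(V\otimes I)=\Gamma(V)\otimes I$.
\item[(ii)] If $\Phi$ and $\Phi^{-1}$ are bounded holomorphic operator-valued functions on the disc, then $\Gamma(\Phi^*V\Phi)=\Phi(0)^*\Gamma(V)\Phi(0)$. In particular, $\Gamma(e^\phi V)=e^{\int\phi\,dm}\,\Gamma(V)$ for every bounded real function $\phi$, and $\Gamma(B^{1_F})=B^{m(F)}$ for every positive definite $B$ and measurable $F\subseteq\bT$.
\item[(iii)] For every state $\tau$,
\[
-\int\log\Tr\tau V^{-1}\,dm\le\log\Tr\tau\Gamma(V)\le\int\log\Tr\tau V\,dm .
\]
\item[(iv)] If $\la x|\Gamma(V)|x\ra<q$, then there is a bounded holomorphic $\xi$ with $\xi(0)=x$ and $\la\xi|V|\xi\ra\le q$ almost everywhere on $\bT$.
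\end{enumerate}
\end{lemma}
\begin{proof}
(i) is immediate from \eqref{Gamma}. For (ii), note that multiplication by $\Phi$ is a bijection of $H^2(\hil)$. The special cases follow by taking $\Phi(z)=\exp\frac12\int\frac{w+z}{w-z}\phi(w)\,dm(w)$ and $\Phi=B^{\chi_F/2}$.

In (iii) we may assume $\tau=\pr{x}$, by (i) and purification. By (ii), multiplying $V$ by a bounded function $e^\phi$ with bounded inverse adds $\int\phi\,dm$ to all three expressions. For the upper bound we may therefore assume $\la x|V|x\ra\equiv1$, and take $\xi\equiv x$ in \eqref{Gamma}. For the lower bound we may assume $\la x|V^{-1}|x\ra\equiv1$. Then $V\ge\pr{x}$, and $\int\la\xi|V|\xi\ra dm\ge\int|\la x|\xi\ra|^2dm\ge1$ whenever $\xi(0)=x$.

For (iv), let $\xi_0$ attain the minimum in \eqref{Gamma}, and let $\phi:=\la\xi_0|V|\xi_0\ra+\delta$, with $\delta>0$ so small that $\int\phi\,dm<q$. The outer function $g$ with $g(0)=1$ and $|g|^2=\phi^{-1}\exp\int\log\phi\,dm$ is bounded. Thus $\xi:=g\xi_0\in H^2(\hil)$, and $\la\xi|V|\xi\ra\le\exp\int\log\phi\,dm<q$. Since its boundary values are bounded, so is $\xi$.
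\end{proof}

For disjoint measurable sets $E,F\subseteq\bT$, let
\begin{equation}\label{GammaEF}
\Gamma_{E,F}:=\Gamma\big(1_E\,\rho^{-1}+1_F\,\sigma^{-1}+1_{\bT\setminus(E\cup F)}\,I\big).
\end{equation}
For a state $\tau$ and $a\in\bR$, define
\begin{equation}\label{f}
f_\tau(a):=\sup_{E,F}\frac{m(F)\,a-\log\Tr\tau\,\Gamma_{E,F}}{m(E\cup F)},
\end{equation}
where the supremum is over all such pairs with $m(E\cup F)>0$. By Lemma \ref{lem:Gamma}, $\|\log\Gamma_{E,F}\|\le m(E\cup F)\max\{\|\log\rho\|,\|\log\sigma\|\}$. Hence $f_\tau$ is finite, and it is convex as a supremum of affine functions.

\begin{theorem}[concentration]\label{thm:conc}
Let $\rho,\sigma$ be positive definite operators on $\kil$, let $\psi\in\kil$ be a unit vector, and let $a\in\bR$ and $\ep>0$. Put $f:=f_{\pr{\psi}}(a)$, and let $Q_n$ be the spectral projection of $\frac1n\log C_n(a)$ for the complement of $[f-\ep,f+\ep]$. Then there are a neighbourhood $\mathcal O$ of $\psi$ in the unit sphere and a $\gamma>0$ such that
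\[
\sup_{x\in\mathcal O}\|Q_nx^{\otimes n}\|\le e^{-\gamma n}
\]
for all large $n$.
\end{theorem}
\begin{proof}
Write $C_n$ for $C_n(a)$. For $c\in\bR$, let $B_0:=I$, $B_1:=e^{-c}\rho$ and $B_2:=e^{a-c}\sigma$, so that $\sum_iB_i^{\otimes n}=I+e^{-nc}C_n$. Let $V_{E,F}$ be the weight equal to $B_1^{-1}$ on $E$, to $B_2^{-1}$ on $F$, and to $B_0^{-1}$ elsewhere. By Lemma \ref{lem:Gamma}(ii),
\begin{equation}\label{rescale}
\log\la\psi|\Gamma(V_{E,F})|\psi\ra=m(E\cup F)\,c-m(F)\,a+\log\la\psi|\Gamma_{E,F}|\psi\ra .
\end{equation}

\emph{The lower tail.} Take $c=f-\ep$. Then \eqref{rescale} is negative for some $E,F$. By Lemma \ref{lem:Gamma}(iv), there is a bounded holomorphic $\xi$ with $\xi(0)=\psi$ such that $\|V_{E,F}^{1/2}\xi\|$ has essential supremum less than $1$. Hence there is a $q<1$ such that, for all $x$ near $\psi$, the function $\xi_x:=\xi+x-\psi$ satisfies $\|V_{E,F}^{1/2}\xi_x\|\le q$ almost everywhere. Now $x^{\otimes n}=\int\xi_x^{\otimes n}dm$, and $(I+e^{-nc}C_n)^{-1}\le(V_{E,F})^{\otimes n}$ at every point of $\bT$. Therefore
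\begin{equation}\label{lower tail}
\|\{C_n\le e^{nc}\}x^{\otimes n}\|\le\sqrt2\,\|(I+e^{-nc}C_n)^{-1/2}x^{\otimes n}\|\le\sqrt2\,q^n .
\end{equation}

\emph{A separating polynomial.} From now on take $c=f$. Then \eqref{rescale} is non-negative for all $E,F$, including the case $m(E\cup F)=0$. Let
\[
\ell(y):=\min_i\|B_i^{-1/2}y\|,\qquad\mathcal E:=\{y\in\kil:\ell(y)\le1\}.
\]
We claim that $\lambda\psi\notin\widehat{\mathcal E}$ for every $\lambda>1$. Otherwise, Lemma \ref{lem:Poletsky} gives an $R$ and, for every $\delta>0$, a disc $\xi$ with $\xi(0)=\lambda\psi$, with $\ell(\xi)\le\|\xi\|\le R$, and with $\ell(\xi)^2<1+\delta$ outside a subset of $\bT$ of measure less than $\delta$. Choose $E,F$ so that $\la\xi|V_{E,F}|\xi\ra=\ell(\xi)^2$ on $\bT$. Then
\[
\lambda^2\le\lambda^2\la\psi|\Gamma(V_{E,F})|\psi\ra\le\int\ell(\xi)^2dm\le1+\delta+\delta R^2,
\]
which is false for small $\delta$.

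Let $\eta>0$, to be chosen below, and $\lambda:=e^{\eta/2}$. By the claim, there is a polynomial $P_0$ with $\sup_{\mathcal E}|P_0|\le1<|P_0(\lambda\psi)|$. Since $\mathcal E$ is invariant under multiplication by phases, each of the $O(l)$ homogeneous components of $P_0^l$ is bounded by $1$ on $\mathcal E$. For large $l$, one of them must exceed $1$ in modulus at $\lambda\psi$. Thus there is a homogeneous polynomial $P$, of some degree $N\ge1$, with
\[
\sup_{\mathcal E}|P|\le1,\qquad|P(\psi)|>\lambda^{-N}.
\]
For $n=lN+r$ with $0\le r<N$, define $v_n\in\Sym^n\kil$ by $\la v_n|y^{\otimes n}\ra=P(y)^l\la\psi|y\ra^r$. Since $B_i^{1/2}y\in\mathcal E$ for every unit vector $y$, \eqref{sym} yields
\[
\la v_n|B_i^{\otimes n}|v_n\ra=d_n\int|\la v_n|(B_i^{1/2}y)^{\otimes n}\ra|^2dy=O(d_n),\qquad i=0,1,2.
\]
Let $x$ be a unit vector with $|P(x)|>\lambda^{-N}$ and $|\la\psi|x\ra|>1/2$; these conditions define a neighbourhood of $\psi$. Then $|\la v_n|x^{\otimes n}\ra|\ge2^{-N}\lambda^{-n}$. So for all large $n$, uniformly in $x$, the vector $v:=v_n/\la x^{\otimes n}|v_n\ra$ satisfies
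\begin{equation}\label{v}
\la x^{\otimes n}|v\ra=1,\qquad\|(B_i^{1/2})^{\otimes n}v\|\le e^{\eta n},\qquad i=0,1,2 .
\end{equation}

\emph{The upper tail.} We turn $v$ into an approximation of $x^{\otimes n}$ in norm. Let $W_z:=\pr{x}+z(I-\pr{x})$, which is unitary for $z\in\bT$. Fix an arc $\Lambda\subset\bT$ around $1$ so short that
\[
\|B_i^{1/2}W_zB_i^{-1/2}\|\le e^{\ep/8},\qquad z\in\Lambda,\quad i=1,2,
\]
for all unit vectors $x$. The arc does not depend on $\eta$, and we now choose $\eta:=\ep\,m(\Lambda)/24$. The bounded holomorphic function
\[
g:=\exp\big(2\eta(\chi_\Lambda/m(\Lambda)-1)\big)
\]
satisfies $g(0)=1$, $|g|=e^{-2\eta}$ on $\bT\setminus\Lambda$, and $|g|\le e^{2\eta/m(\Lambda)}$ on $\Lambda$. Since $W_0^{\otimes n}v=x^{\otimes n}$, the mean value property gives
\[
x^{\otimes n}=w+w',\qquad w:=\int_\Lambda g(z)^nW_z^{\otimes n}v\,dm(z),\qquad w':=\int_{\bT\setminus\Lambda}g(z)^nW_z^{\otimes n}v\,dm(z).
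\]
By \eqref{v}, $\|w'\|\le e^{-\eta n}$, and for $i=1,2$,
\[
\|(B_i^{1/2})^{\otimes n}w\|\le\exp\big(n(2\eta/m(\Lambda)+\ep/8+\eta)\big)\le e^{n\ep/4}.
\]
Hence $\la w|C_n|w\ra\le2e^{n(f+\ep/2)}$, and Markov's inequality yields
\[
\|\{C_n>e^{n(f+\ep)}\}x^{\otimes n}\|\le\sqrt2\,e^{-n\ep/4}+e^{-\eta n}.
\]
Together with \eqref{lower tail}, this proves the theorem.
\end{proof}

\begin{remark}
The function $g$ above is Carleman's quenching function. The idea of recovering a product vector from a vector with a small overlap, by a filter in the number of excitations, appears with Chebyshev polynomials in \cite{KAAV}.
\end{remark}

For a self-adjoint $X$ on $\hil$, let $\overline X_n:=\frac1n\sum_{j=1}^nX^{(j)}$, where $X^{(j)}$ acts on the $j$th factor of $\hil^{\otimes n}$. We call a sequence of states $\omega_n$ on $\hil^{\otimes n}$ a \emph{source with empirical state} $\tau$ if
\begin{equation}\label{source}
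\lim_{n\to\infty}\Tr\omega_n\big(\overline X_n-\Tr\tau X\big)^2=0
\end{equation}
for every self-adjoint $X$. Examples are $\omega_n=\tau^{\otimes n}$, the restrictions of an ergodic state of a spin chain with one-site marginal $\tau$, and product states $\tau_1\otimes\dots\otimes\tau_n$ with $\frac1n\sum_j\tau_j\to\tau$.

\begin{corollary}\label{cor:log}
For positive definite $\rho,\sigma$ on $\hil$ and every source $(\omega_n)$ with empirical state $\tau$,
\[
\lim_{n\to\infty}\frac1n\Tr\omega_n\log C_n(a)=f_\tau(a),\qquad a\in\bR .
\]
\end{corollary}
\begin{proof}
Since $C_n(a)$ and $\overline X_n$ are permutation invariant, we may assume that $\omega_n$ is too. Then $\omega_n^{1/2}$, viewed as a vector, is a purification $\Psi_n\in\Sym^n\kil$ of $\omega_n$, where $\kil:=\hil\otimes\hil$. We apply Theorem \ref{thm:conc} to $\rho\otimes I$ and $\sigma\otimes I$. By Lemma \ref{lem:Gamma}(i), every purification $\psi\in\kil$ of $\tau$ has the same value $f=f_\tau(a)$, and these purifications form a compact set. So for each $\ep>0$ there are $\delta,\gamma>0$ such that, for all large $n$,
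\[
\|Q_nx^{\otimes n}\|\le e^{-\gamma n}\qquad\text{for all }x\in\mathcal O:=\{x:\ \|x\|=1,\ \|\Tr_2\pr{x}-\tau\|<\delta\}.
\]
By \eqref{deF} and \eqref{source}, $\int(\la x|X\otimes I|x\ra-\Tr\tau X)^2d\nu_{\Psi_n}\to0$ for every self-adjoint $X$. Thus $\nu_{\Psi_n}(\mathcal O^c)\to0$.

Let $R_n:=d_n\int_{\mathcal O^c}\pr{x}^{\otimes n}dx$. As $0\le R_n\le I$, we have $\|R_n\Psi_n\|^2\le\la\Psi_n|R_n|\Psi_n\ra=\nu_{\Psi_n}(\mathcal O^c)$. By \eqref{sym}, $\|Q_n(\Pi_n-R_n)\Psi_n\|\le d_ne^{-\gamma n}$. Hence $\|Q_n\Psi_n\|\to0$ for every $\ep>0$. The assertion follows because the operators $\frac1n\log C_n(a)$ are uniformly bounded.
\end{proof}

To evaluate \eqref{f}, it is useful to know that small sets suffice.

\begin{corollary}\label{cor:small}
For every $u_0>0$, the supremum in \eqref{f} is unchanged if it is restricted to $m(E\cup F)<u_0$.
\end{corollary}
\begin{proof}
Let $\Theta:=\mathrm{diag}(e^M,e^{-M})$, and replace $\rho,\sigma,\tau$ by $\rho\otimes\Theta$, $\sigma\otimes\Theta$ and $\tau\otimes I/2$. This adds $\log\Theta^{\otimes n}$ to $\log C_n(a)$, and the added term has expectation zero. By Corollary \ref{cor:log}, the value of $f_\tau(a)$ does not change. On the other hand, by Lemma \ref{lem:Gamma}, $\Tr\tau\Gamma_{E,F}$ is multiplied by $\cosh Mu$, where $u:=m(E\cup F)$. Thus
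\[
f_\tau(a)=\sup_{E,F}\Big\{\frac{m(F)\,a-\log\Tr\tau\Gamma_{E,F}}{u}-\frac{\log\cosh Mu}{u}\Big\}.
\]
The last fraction is non-negative, and for large $M$ it is at least $1$ for all $u\ge u_0$. The terms with $u\ge u_0$ are then at most $f_\tau(a)-1$, so the terms with $u<u_0$ account for the supremum.
\end{proof}

\section{The Neyman--Pearson tests under a mismatched source}

In this section $\rho$ and $\sigma$ are invertible states on $\hil$, $\tau$ is an arbitrary state on $\hil$, and
\[
h:=\Tr\tau\log\rho,\qquad Z:=\log\rho-\log\sigma,\qquad L:=\log\big(\rho^{1/2}\sigma^{-1}\rho^{1/2}\big).
\]

\subsection{The limit law}

For a source $(\omega_n)$, let
\[
p_n(a):=\Tr\omega_nS_n(a)
\]
be the probability that the test \eqref{NP} accepts $\rho$. The projections $S_n(a)$ are in general not ordered, and $p_n$ need not be monotone. Its weak limit is nevertheless the tail of a probability distribution.

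\begin{theorem}[limit law]\label{thm:limit}
There is a unique probability measure $\mu_\tau$ on $\bR$ such that
\begin{equation}\label{mu}
\int(a-x)_+\,d\mu_\tau(x)=f_\tau(a)-h,\qquad a\in\bR,
\end{equation}
where $f_\tau$ is given by \eqref{f}. It is supported in $[-D_{\max}(\sigma\|\rho),D_{\max}(\rho\|\sigma)]$, and its mean is $\Tr\tau Z$. For every source with empirical state $\tau$ and every $\varphi\in L^1(\bR)$,
\begin{equation}\label{weak}
\lim_{n\to\infty}\int\varphi(a)p_n(a)\,da=\int\varphi(a)\,\mu_\tau\big((a,\infty)\big)\,da .
\end{equation}
\end{theorem}
\begin{proof}
If $a\le-D_{\max}(\sigma\|\rho)$, then $\rho_n\le C_n(a)\le2\rho_n$. If $a\ge D_{\max}(\rho\|\sigma)$, then $e^{na}\sigma_n\le C_n(a)\le2e^{na}\sigma_n$. By Corollary \ref{cor:log} and the operator monotonicity of the logarithm, $f_\tau(a)=h$ in the first case, and $f_\tau(a)=h+a-\Tr\tau Z$ in the second. Since $f_\tau$ is convex, its right derivative is the distribution function of a probability measure. This measure is the unique solution of \eqref{mu}, and it has the stated support and mean.

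Lemma \ref{lem:cake}, applied to $C_n(a)$ and $\rho_n$, gives
\[
\log C_n(a)-\log\rho_n=\int_0^\infty\{e^{na}\sigma_n>\gamma\rho_n\}\frac{d\gamma}{1+\gamma}.
\]
Substitute $\gamma=e^{n(a-b)}$. As $\{e^{nb}\sigma_n>\rho_n\}=I-S_n(b)$ for all but finitely many $b$, we get
\[
\frac1n\Tr\omega_n\big(\log C_n(a)-\log\rho_n\big)=\int_{\bR}\frac{1-p_n(b)}{1+e^{n(b-a)}}\,db .
\]
The right-hand side differs from $\int_{-\infty}^a(1-p_n(b))\,db$ by at most $(\log2)/n$. The left-hand side tends to $f_\tau(a)-h$, by Corollary \ref{cor:log} and \eqref{source}. Hence
\[
\lim_{n\to\infty}\int_{-\infty}^a(1-p_n(b))\,db=f_\tau(a)-h=\int_{-\infty}^a\mu_\tau\big((-\infty,b]\big)\,db .
\]
This is \eqref{weak} for indicator functions of bounded intervals. They span a dense subspace of $L^1(\bR)$, and $0\le p_n\le1$, so the general case follows.
\end{proof}

For fixed thresholds we obtain the following. Let $a_-:=\min\supp\mu_\tau$ and $a_+:=\max\supp\mu_\tau$.

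\begin{corollary}\label{cor:fixed}
For every source with empirical state $\tau$, and almost every $a\in\bR$,
\[
\liminf_{n\to\infty}p_n(a)\le\mu_\tau\big((a,\infty)\big)\le\limsup_{n\to\infty}p_n(a).
\]
In particular, for almost every $a\in(a_-,a_+)$, $p_n(a)$ tends neither to $0$ nor to $1$. Moreover, $p_n\to1$ in measure on $(-\infty,a_-)$, and $p_n\to0$ in measure on $(a_+,\infty)$.
\end{corollary}
\begin{proof}
Apply \eqref{weak} to the indicator function of an arbitrary bounded measurable set, and use Fatou's lemma for $p_n$ and for $1-p_n$. The last assertion follows from \eqref{weak} and $0\le p_n\le1$, since $p_n=1$ on $(-\infty,-D_{\max}(\sigma\|\rho))$ and $p_n=0$ on $[D_{\max}(\rho\|\sigma),\infty)$.
\end{proof}

\begin{remark}
By Corollary \ref{cor:log}, $\Tr\tau\log\tau-f_\tau(a)$ is the regularized relative entropy of $\tau^{\otimes n}$ with respect to $C_n(a)$. From \eqref{mu},
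\[
\Var\mu_\tau=2\int\Big(f_\tau(a)-\max\{\Tr\tau\log\rho,\ a+\Tr\tau\log\sigma\}\Big)\,da .
\]
The variance thus measures how far this regularized quantity falls below the smaller of the two relative entropies with respect to $\rho$ and $e^a\sigma$. Gaps of this kind were exhibited in \cite{BBH,MSW}. For $E\cup F=\bT$, Lemma \ref{lem:Gamma}(ii) shows that $\Gamma_{E,F}^{-1}$ is a weighted Kubo--Ando geometric mean of $\rho$ and $\sigma$, which is the kind of operator used in \cite{MSW,FMVW}.
\end{remark}

\subsection{Representation by the modular flow}

Let
\[
L_s:=\rho^{-is}L\rho^{is},\qquad Y(s):=\Tr\tau L_s,\qquad s\in\bR,
\]
and
\[
\Delta:=D_{\max}(\rho\|\sigma)+D_{\max}(\sigma\|\rho),\qquad\kappa:=\|[\log\rho,L]\| .
\]
The extreme eigenvalues of $L$ are $D_{\max}(\rho\|\sigma)\ge0$ and $-D_{\max}(\sigma\|\rho)\le0$. So the spectrum of $L$ has diameter $\Delta$, and $\|L\|\le\Delta$. The next theorem compares $\mu_\tau$ with the distribution of $Y(s)$ when $s$ has density $\beta$.

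\begin{theorem}[modular law]\label{thm:modular}
For every state $\tau$ and every $a\in\bR$,
\begin{equation}\label{modular}
\Big|\int(a-x)_+\,d\mu_\tau(x)-\int\big(a-Y(s)\big)_+\beta(s)\,ds\Big|\le\min\Big\{\frac{\Delta^2}{8},\ 8\Delta^3+\frac{\Delta\kappa}{\sqrt{12}}\Big\}.
\end{equation}
\end{theorem}
\begin{proof}
Let $U=E\cup F$, $u:=m(U)\in(0,1)$ and $s:=s_U$. All $O(\cdot)$ and $o(\cdot)$ terms below refer to $u\searrow0$, and are uniform in $E$ and $F$. We apply Lemma \ref{lem:Gamma}(ii) with $\Phi=\rho^{\chi_U/2}$, whose boundary values are $\rho^{1/2+is}$ on $U$ and $\rho^{is}$ elsewhere. It transforms the weight in \eqref{GammaEF} into $I$ outside $F$, and into $e^{L_s}$ on $F$. Hence
\[
\rho^{u/2}\,\Gamma_{E,F}\,\rho^{u/2}=\Gamma(e^A),\qquad A:=1_FL_s .
\]
By Lemma \ref{lem:Gamma}, $e^{-u\Delta}I\le\Gamma(e^A)\le e^{u\Delta}I$, and therefore
\begin{equation}\label{gauge}
\log\Tr\tau\Gamma_{E,F}=-uh+\log\Tr\tau\Gamma(e^A)+O(u^2).
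\end{equation}

Suppose that for some constant $b$,
\begin{equation}\label{claim}
\Big|\log\Tr\tau\Gamma(e^A)-\int_FY(s)\,dm\Big|\le u\,(b+o(1)).
\end{equation}
By \eqref{gauge}, the quotient in \eqref{f} then differs from $h+\frac1u\int_F(a-Y(s))\,dm$ by at most $b+o(1)$. For a fixed $U$, the maximum of the latter over $F\subseteq U$ is $h+\frac1u\int_U(a-Y(s))_+\,dm$. By Lemma \ref{lem:SW}, this depends only on $u$, and tends to $h+\int(a-Y)_+\beta\,ds$. Corollary \ref{cor:small} and \eqref{mu} now show that the left-hand side of \eqref{modular} is at most $b$. It remains to prove \eqref{claim} for the two values of $b$.

Lemma \ref{lem:Gamma}(iii) gives
\[
-\int_F\log\Tr\tau e^{-L_s}\,dm\le\log\Tr\tau\Gamma(e^A)\le\int_F\log\Tr\tau e^{L_s}\,dm .
\]
Hoeffding's lemma \cite{Hoeffding}, applied to the spectral distribution of $L_s$ in the state $\tau$, yields $\log\Tr\tau e^{\pm L_s}\le\pm Y(s)+\Delta^2/8$. This proves \eqref{claim} with $b=\Delta^2/8$.

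For the second bound we may assume that $\Delta\le1$, since otherwise it follows from the first. By purification, we may also assume that $\tau=\pr{\psi}$. We use \eqref{Schur} with $V=e^A$. Put $g:=A\psi\in L^2$ and $y:=P_+e^A\psi=P_+(e^A-I)\psi$. Since $A$ vanishes outside $F$ and $\|A\|\le\Delta\le1$, we have
\begin{gather*}
\|g\|\le\sqrt u\,\Delta,\qquad\|y\|\le(e-1)\sqrt u\,\Delta,\qquad\|y-P_+g\|\le(e-2)\sqrt u\,\Delta^2,\\
\|T^{-1}-I\|\le(e-1)\Delta,\qquad\int\|e^A-I-A-\tfrac12A^2\|\,dm\le(e-\tfrac52)\,u\Delta^3 .
\end{gather*}
As $(e-1)^3+e(e-2)+(e-\frac52)<8$, it follows that
\begin{equation}\label{second order}
\Big|\la\psi|\Gamma(e^A)|\psi\ra-1-\int_FY(s)\,dm-\Big(\tfrac12\|g\|^2-\|P_+g\|^2\Big)\Big|\le8u\Delta^3 .
\end{equation}
Let $\Sigma:=P_--P_+$. The constant Fourier coefficient of $g$ is $O(u)$, and hence
\[
\tfrac12\|g\|^2-\|P_+g\|^2=\tfrac12\la g|\Sigma|g\ra+O(u^2).
\]
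The function $g_0:=1_FL\psi$ is a real scalar function times a fixed vector, so $\la g_0|\Sigma|g_0\ra=0$. From $\|L_s-L\|\le\kappa|s|$ and Lemma \ref{lem:SW},
\[
\|g-g_0\|^2\le\kappa^2\int_Us^2\,dm=u\kappa^2\big(\tfrac1{12}+o(1)\big).
\]
Consequently,
\[
\tfrac12|\la g|\Sigma|g\ra|\le\tfrac12\|g-g_0\|\,(\|g\|+\|g_0\|)\le u\big(\Delta\kappa/\sqrt{12}+o(1)\big).
\]
Finally, $\log\la\psi|\Gamma(e^A)|\psi\ra=\la\psi|\Gamma(e^A)|\psi\ra-1+O(u^2)$. Together with \eqref{second order}, this proves \eqref{claim} with $b=8\Delta^3+\Delta\kappa/\sqrt{12}$.
\end{proof}

\begin{remark}
Suppose that the threshold is drawn uniformly from an interval of length $\eta$, and let $b$ be the right-hand side of \eqref{modular}. Then the limiting acceptance probability is within $2b/\eta$ of the probability that $Y(s)$ exceeds the threshold, where $s$ is drawn independently with density $\beta$.
\end{remark}

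In two regimes the error in \eqref{modular} is of smaller order than the scale on which $Y$ fluctuates, and we obtain the law in closed form. In both, the limit $n\to\infty$ is taken first. We use that pointwise convergence of the convex functions $a\mapsto\int(a-x)_+d\mu(x)$ implies convergence of their derivatives at the points of differentiability of the limit, and hence weak convergence of the measures.

\begin{corollary}[close hypotheses]\label{cor:local}
Fix an invertible state $\rho$ and a self-adjoint $X$ with $\Tr X=0$, and let $\sigma=\rho-\ep X$. As $\ep\searrow0$, the image of $\mu_\tau$ under $x\mapsto x/\ep$ converges weakly to the distribution of
\[
\Tr\tau\,\rho^{-1/2-is}X\rho^{-1/2+is},
\]
where $s$ has density $\beta$.
\end{corollary}
\begin{proof}
We have $L=-\log(I-\ep\rho^{-1/2}X\rho^{-1/2})=\ep\rho^{-1/2}X\rho^{-1/2}+O(\ep^2)$. So $Y(s)/\ep$ converges to the stated expression uniformly in $s$, and $\Delta^2=O(\ep^2)$. Put $a=\ep y$ in \eqref{modular} and divide by $\ep$.
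\end{proof}

For example, let $\rho=\mathrm{diag}(p,1-p)$ with $p\ne1/2$, let $X$ be the first Pauli matrix, and let $\tau=(I+X)/2$. The limit is then the distribution of
\[
\frac{1}{\sqrt{p(1-p)}}\cos\Big(s\log\frac{p}{1-p}\Big).
\]
It takes both signs, although its mean is positive.

\begin{corollary}[high temperature]\label{cor:FD}
Fix self-adjoint $H,K$, and let $\rho=e^{\ep H}/\Tr e^{\ep H}$, $\sigma=e^{\ep K}/\Tr e^{\ep K}$, $\bar a:=\Tr\tau Z$ and $J:=i\Tr\tau[H,K]$. As $\ep\searrow0$, the image of $\mu_\tau$ under $x\mapsto(x-\bar a)/\ep^2$ converges weakly to the distribution of $Js$, where $s$ has density $\beta$. In particular, if $J\ne0$, then
\[
\lim_{\ep\searrow0}\mu_\tau\big((\bar a+\ep^2y,\infty)\big)=\frac{1}{1+e^{2\pi y/|J|}},\qquad y\in\bR .
\]
\end{corollary}
\begin{proof}
The function $\ep\mapsto\log(e^{\ep H/2}e^{-\ep K}e^{\ep H/2})$ is odd and analytic, and hence $L=Z+O(\ep^3)$. It follows that $\Delta=O(\ep)$, that
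\[
-i[\log\rho,L]=i\ep^2[H,K]+O(\ep^4),
\]
and that $[\log\rho,[\log\rho,L]]=O(\ep^3)$. Thus $\kappa=O(\ep^2)$, and the right-hand side of \eqref{modular} is $O(\ep^3)$. By Taylor's formula,
\[
Y(s)=\bar a+\ep^2Js+O\big(\ep^3(1+s^2)\big).
\]
Put $a=\bar a+\ep^2y$ in \eqref{modular} and divide by $\ep^2$.
\end{proof}

\begin{remark}
The quantity $i\Tr\tau[\log\rho,\log\sigma]$ has the form of the modular commutator of \cite{KSKA}. The shape of the limit in Corollary \ref{cor:FD} was suggested to us by the modular duality $(e^{x}+e^{p})^{2\pi/\hbar}=e^{2\pi x/\hbar}+e^{2\pi p/\hbar}$ for a canonical pair with $[x,p]=i\hbar$ \cite{BT}. The proof does not use it.
\end{remark}

\subsection{The spread of the limit law}

We now return to an arbitrary pair of invertible states. The modular flow also forces $\mu_\tau$ to spread when $\rho$ and $\sigma$ are far apart.

\begin{theorem}\label{thm:support}
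The endpoints of the support of $\mu_\tau$ satisfy
\begin{equation}\label{edges}
a_-\le\inf_{s\in\bR}\Tr\tau\rho^{-is}Z\rho^{is},\qquad a_+\ge\sup_{s\in\bR}\Tr\tau\sigma^{-is}Z\sigma^{is}.
\end{equation}
In particular, $\mu_\tau$ is not a point mass if $\Tr\tau[\log\rho,\log\sigma]\ne0$.
\end{theorem}
\begin{proof}
Fix $s_0\in\bR$, and let $\sigma':=\rho^{-is_0}\sigma\rho^{is_0}$ and $k:=\Tr\tau\log\sigma'$, so that $\Tr\tau\rho^{-is_0}Z\rho^{is_0}=h-k$. Let $a>h-k$ and $\gamma:=(a+k-h)/2>0$. Choose $\eta>0$ such that
\[
\rho^{-is}\sigma^{-1}\rho^{is}\le e^\gamma(\sigma')^{-1},\qquad|s-s_0|\le\eta .
\]
Let $E\subset\bT$ have measure $u\in(0,1/2]$. The second density in \eqref{densities} is at least $2u/\cosh2\pi s$. So there is a $t>0$, independent of $u$, and a set $F\subseteq\bT\setminus E$ with $m(F)=tu$ on which $|s_E-s_0|\le\eta$.

Conjugation by $\Phi=\rho^{\chi_E/2}$ transforms the weight in \eqref{GammaEF} into $I$ outside $F$, and into $\rho^{-is_E}\sigma^{-1}\rho^{is_E}$ on $F$. By Lemma \ref{lem:Gamma}(i) and (ii),
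\[
\rho^{u/2}\,\Gamma_{E,F}\,\rho^{u/2}\le e^{\gamma tu}(\sigma')^{-tu}.
\]
Hence $\log\Tr\tau\Gamma_{E,F}\le-uh+tu(\gamma-k)+O(u^2)$. Substituting into \eqref{f} and letting $u\searrow0$, we obtain
\[
f_\tau(a)\ge\frac{h+t(a+k-\gamma)}{1+t}=h+\frac{t\gamma}{1+t}>h .
\]
By \eqref{mu}, $a_-<a$, which proves the first inequality in \eqref{edges}.

Since $\sigma_n+e^{-na}\rho_n=e^{-na}C_n(a)$, Corollary \ref{cor:log} and \eqref{mu} show that exchanging $\rho$ and $\sigma$ reflects $\mu_\tau$ about the origin. This gives the second inequality. Finally, the function $s\mapsto\Tr\tau\rho^{-is}Z\rho^{is}$ equals the mean of $\mu_\tau$ at $s=0$, and its derivative there is $i\Tr\tau[\log\rho,\log\sigma]$. If this is nonzero, then $a_-$ is strictly below the mean.
\end{proof}

\begin{corollary}
For invertible $\rho$ and $\sigma$, $\mu_\tau$ is a point mass for every $\tau$ if and only if $\rho$ and $\sigma$ commute.
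\end{corollary}
\begin{proof}
If they commute, then $S_n(a)=\{\overline Z_n>a\}$, and the law of large numbers applies. If they do not, then $[\log\rho,\log\sigma]\ne0$, and Theorem \ref{thm:support} applies to every $\tau$ outside a hyperplane.
\end{proof}

On average over pure states, the limit law can be computed exactly. We write $\mu_\psi$ for $\mu_{\pr{\psi}}$.

\begin{theorem}[sum rule]\label{thm:sum}
Let $d:=\dim\hil$, and let $\psi$ be uniformly distributed on the unit sphere of $\hil$. Then $\int\mu_\psi\,d\psi$ is the distribution of $\la\psi|L|\psi\ra$, and
\begin{equation}\label{sum rule}
\int\Var\mu_\psi\,d\psi=\frac{\Tr L^2-\Tr Z^2}{d(d+1)} .
\end{equation}
\end{theorem}
\begin{proof}
By \eqref{sym} with $\kil=\hil$,
\[
\int\la\psi^{\otimes n}|S_n(a)|\psi^{\otimes n}\ra\,d\psi=\frac{\Tr\Pi_nS_n(a)}{d_n}.
\]
The numerator is the number of positive eigenvalues of $\rho_n-e^{na}\sigma_n$ on the invariant subspace $\Sym^n\hil$. On this subspace the operator is congruent to $(\sigma^{-1/2}\rho\sigma^{-1/2})^{\otimes n}-e^{na}I$. The eigenvalues of $\sigma^{-1/2}\rho\sigma^{-1/2}$ are $e^{l_1},\dots,e^{l_d}$, where $l_1,\dots,l_d$ are those of $L$. By Sylvester's law of inertia, the numerator therefore counts the $d$-tuples of non-negative integers $n_j$ with $\sum_jn_j=n$ and $\sum_jn_jl_j>na$.

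The points $(n_j/n)_j$ become uniformly distributed on the probability simplex, and the uniform distribution is also that of the squared moduli of the coordinates of $\psi$ in any orthonormal basis. So, for almost every $a$, the quotient tends to the probability that $\la\psi|L|\psi\ra>a$. Integrating against $\varphi\in L^1(\bR)$, and using \eqref{weak} and dominated convergence, we obtain the first assertion.

For every self-adjoint $X$,
\[
\int\la\psi|X|\psi\ra^2d\psi=\frac{\Tr X^2+(\Tr X)^2}{d(d+1)}.
\]
The average second moment of $\mu_\psi$ is this expression for $X=L$, and the average of its squared mean is this expression for $X=Z$. Since $\Tr L=\Tr Z$, \eqref{sum rule} follows.
\end{proof}

In \cite{MO}, the Lieb--Thirring inequality was derived from the strong converse exponent. In a similar way, the non-negativity of a variance gives an operational proof of another known matrix inequality \cite{Bhatia}.

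\begin{corollary}[exponential metric increasing inequality]
For positive definite $A$ and $B$,
\[
\Tr(\log A-\log B)^2\le\Tr\big(\log(A^{1/2}B^{-1}A^{1/2})\big)^2,
\]
with equality if and only if $A$ and $B$ commute.
\end{corollary}
\begin{proof}
The difference of the two sides is unchanged if $A$ or $B$ is multiplied by a positive number, so we may assume that they are states. The inequality then follows from \eqref{sum rule}, and equality is clear in the commuting case. Otherwise $\la\psi|[\log A,\log B]|\psi\ra\ne0$ for almost every $\psi$, and Theorem \ref{thm:support} shows that the left-hand side of \eqref{sum rule} is positive.
\end{proof}

\section{Conclusion}

For invertible hypotheses in finite dimension, we have determined the weak limit of the acceptance probability of the quantum Neyman--Pearson tests under any source that has an empirical state. The classical log-likelihood ratio survives as the mean of the limit law. The law itself is non-degenerate for generic sources as soon as the hypotheses do not commute. In the limits of close hypotheses and of high temperature, it is obtained by running the modular flow of $\rho$ for a logistically distributed time. The effect is invisible in the usual error analysis, because the law is a point mass at $\tau=\rho$ and at $\tau=\sigma$.

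Three questions remain open. The first is whether the average over the threshold in \eqref{weak} can be removed. Corollary \ref{cor:fixed} identifies the only possible limit for almost every threshold, but it does not exclude oscillations, and it says nothing about a prescribed threshold such as $a=0$. The second is the case of non-invertible hypotheses, to which our proof of Theorem \ref{thm:conc} does not apply. The third is to evaluate the variational formula \eqref{f} in closed form beyond the two limits treated here.

\end{document}
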